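# Round Complexity of Locally Private Linear Models: An Interactive Proof Approach

Claude

*Autonomous unpublished manuscript*

We prove that a locally differentially private protocol with polynomially many users needs polynomially many rounds of interaction to fit a linear model. The bound holds for median regression, support vector machines and logistic regression, and for finding an accurate halfspace on data with a margin. It allows arbitrary queries, and users may speak repeatedly. For convex linear models, this answers a question of Dagan and Feldman (2020), whose lower bound covers one round. We also show that $\tilde O(\alpha^{-2/3})$ rounds suffice for excess risk $\alpha$ on the unit ball.

*Key words*: local differential privacy, round complexity, linear models, statistical queries, lower bounds

## 1. Introduction

Many learning tasks take the form

$$\min_{w\in W}\ \mathbb E\big[\ell(\langle w,x\rangle,y)\big], \tag{1}$$

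where $x$ lies in the Euclidean unit ball $B^d$, $y$ is a label, $W$ is convex, and $\ell$ is convex and Lipschitz in its first argument. In the local model of privacy, each of $n$ users holds one independent example and releases only randomized messages about it. A server must use these messages to find a point whose risk is within $\alpha$ of the minimum.

For the squared loss, one round of messages suffices, because the objective is determined by second moments. For median regression, where $\ell(t,y)=|t-y|$, the standard method is gradient descent with privately estimated gradients (Duchi et al. 2013, Smith et al. 2017). It needs only $\mathrm{poly}(d,1/\alpha)$ users. However, every step is a round of communication, and it takes $\mathrm{poly}(1/\alpha)$ steps.

Dagan and Feldman (2020) show that some interaction is unavoidable: in one round, Problem (1) can require $\exp(\Omega(\min(d^{0.16},\alpha^{-0.19})))$ users. They leave open whether a small number of rounds suffices for linear classification and convex optimization.

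We show that it does not suffice for (1). For every fixed $K\ge2$, in dimension polynomial in $1/\alpha$, a protocol with $\alpha^{-K}$ users needs

$$\alpha^{-\Omega(1/\log K)}$$

rounds, even for median regression on the unit ball.

### 1.1. Our Approach

A labeled example is a linear inequality in $w$. We build a distribution of inequalities from a chain of strings $v^0,\dots,v^{k+1}\in\{\pm1\}^D$, of which only $v^0$ is public. An accurate solution must encode every string, while a protocol can discover only one more in each round.

To motivate the construction, suppose the variables describe two distributions over strings. The first is meant to concentrate on $v^t$ and the second on $v^{t+1}$. Let $V$ and $V'$ be drawn from them. For hash functions $h,h'$, hash values $e,e'$ and $a\in\{\pm1\}^D$, consider

$$\mathbb E\big[\mathbf 1\{h(V)=e\}\,(\langle a,V\rangle^2-1)\big]+\mathbb P\big(h'(V')=e'\big)\ \ge\ 0. \tag{2}$$

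This inequality is linear in the two distributions. The intended solution violates it only if $\langle a,v^t\rangle=0$ and $e'\ne h'(v^{t+1})$. We delete these inequalities by a reweighting that cannot be detected without knowing $v^t$.

Now consider the surviving inequalities with $\langle a,v^t\rangle=0$ and both hash values correct. Up to hash collisions, they say that $V'=v^{t+1}$ is at least as likely as $V=v^t$. The factor $\mathbf 1\{h(V)=e\}$ is what allows a long chain. Without it, a little mass on wrong strings could cancel much more mass on the right one, and errors would grow geometrically.

A distribution over strings has exponentially many coordinates. We therefore replace it by a prover's strategy in a short interactive proof. These strategies form a polytope with few facets, and each facet can be enforced by one more example.

Section 2 discusses earlier work, and Section 3 defines the protocols. Section 4 constructs the polytope, and Section 5 gives the lower bound. Section 6 treats convex losses, other feasible sets, statistical queries and an upper bound. Section 7 concludes. The longer proofs are in the appendix.

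## 2. Literature Review

One line of work studies a single round. Kasiviswanathan et al. (2011) relate local privacy to the statistical queries of Kearns (1998) and separate interactive from noninteractive learning. Daniely and Feldman (2019), Dagan and Feldman (2020) and Edmonds et al. (2022) give lower bounds for natural classes. Smith et al. (2017) and Wang et al. (2020) give noninteractive algorithms for (1) with exponentially many users.

A second line allows many rounds but restricts the queries. Nemirovski (1994), Smith et al. (2017) and Bubeck et al. (2019) prove lower bounds for algorithms that inspect a convex function only near their query points. A private protocol need not obey this restriction, since a user may compute any function of her example.

Joseph et al. (2020) separate the power of different numbers of private rounds by pointer chasing, which is not a linear model. Our hidden chain follows the general pattern of their argument and of Nemirovski's.

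Several of our tools are also known. The hash tree is that of Cormode et al. (2011), and its soundness argument is in the style of Lund et al. (1992). Linear descriptions of strategies appear in Koller et al. (1994) and in the nonanticipativity constraints of stochastic programming (Birge and Louveaux 2011). Replacing a distribution by consistent local ones goes back to Sherali and Adams (1990). Hiding a perturbation in a random direction is standard in statistical query bounds (Diakonikolas et al. 2017), and we use random translations of the cube as Dagan and Feldman (2020) do.

### 2.1. Contributions

To our knowledge, this paper gives the first polynomial round lower bound for linear models against unrestricted locally private protocols with polynomially many users. The bound holds for fixed, standard losses. It also covers statistical query algorithms and users who send one short message. If $W$ may be a polytope, then either the number of rounds is polynomial or the number of users is exponential.

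In the other direction, smoothing and acceleration solve (1) on the unit ball in $O(1/\alpha)$ rounds. We improve this to $\tilde O(\alpha^{-2/3})$.

For classification, our bound applies to learners that output a halfspace with inverse polynomial error. It does not cover arbitrary hypotheses or constant error.

## 3. Overview of Local Protocols

User $i$ holds an example $\xi_i$, and the examples are independent with law $P$. In each round $t=1,\dots,k$, she sends a message from a countable set, where silence counts as a message. Its law depends on $\xi_i$ and on the *history*, which consists of the public coins and all messages from earlier rounds. The output is a function of the final history.

For a given transcript, let $L_{i,t}(\xi)$ be the product of the conditional probabilities of user $i$'s first $t$ messages when her example is $\xi$, with $L_{i,0}=1$. Given the data and the public coins, the first $t$ rounds have probability $\prod_iL_{i,t}(\xi_i)$.

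The protocol is *$\varepsilon$-locally private* if, for every value of the public coins, changing one example changes the probability of each transcript by a factor of at most $e^\varepsilon$. We need only the following weaker property.

**Definition 1.** A protocol is *$\Lambda$-limited* if, after every history that is possible for some data, each user $i$ either sends a message whose law does not depend on her example, or satisfies

$$\sum_{\mu}\sup_\xi L_{i,t}(\xi)\ \le\ \Lambda\inf_\xi L_{i,t-1}(\xi), \tag{3}$$

where the sum is over her possible messages $\mu$ in the current round $t$.

An $\varepsilon$-locally private protocol is $e^\varepsilon$-limited. Indeed, prefixes of the transcript are also private, so $\sup_\xi L_{i,t}(\xi)\le e^\varepsilon L_{i,t}(\xi')$ for every $\xi'$, and summing over $\mu$ gives (3). A protocol in which each user sends one data-dependent message of $B$ bits is $2^B$-limited.

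A distribution on $B^d\times\{\pm1\}$ has *margin* $\gamma$ if some $w\in B^d$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. We write $\operatorname{err}(w)=\mathbb P(y\langle w,x\rangle\le0)$.

## 4. The Hash Polytope

Fix positive integers $b$ and $s$. Let $\mathbb F$ be the field with $q=2^b$ elements, and let $D=b2^s$. Using a fixed bijection between $\{\pm1\}^b$ and $\mathbb F$, we view $v\in\{\pm1\}^D$ as $2^s$ field elements at the leaves of a complete binary tree.

Given a seed $r\in\mathbb F^s$, assign each node at height $i$ the value

$$(\text{left child})+r_i\cdot(\text{right child}). \tag{4}$$

Let $h_r(v)$ be the value at the root. The leftmost leaf has coefficient one, so for every $r$ the value $h_r(v)$ is uniform when $v$ is uniform.

### 4.1. Formulation

A *path claim* for a leaf is a vector $\pi=(\pi_0,\dots,\pi_s)\in\mathbb F^{s+1}$. Here $\pi_0$ is a claimed value of the leaf. For $i\ge1$, $\pi_i$ is a claimed value of the sibling of the leaf's ancestor at height $i-1$. Applying (4) along the path gives a claimed value for every ancestor, including the root.

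For a pair of bit positions $J=(j,j')\in[D]^2$, let $\omega=(\pi,\pi')$ consist of path claims for the leaves containing bits $j$ and $j'$. The two claims are evaluated separately, even where their paths overlap. Write $\omega_i=(\pi_i,\pi_i')$. Let $\sigma_J(\omega)\in\{\pm1\}$ be the product of bit $j$ as read from $\pi_0$ and bit $j'$ as read from $\pi_0'$. Let $\Omega_J(r,e)$ be the set of $\omega$ whose two claimed root values both equal $e$.

We introduce $D^2q^{3s+2}$ variables $z_J(r,\omega)$. The polytope $\mathcal K$ consists of all $z\ge0$ satisfying the following linear equations.

1. For all $J$ and $r$, $\sum_\omega z_J(r,\omega)=1$.
2. For all $J$ and $1\le i\le s$, the marginal of $(\omega_0,\dots,\omega_i)$ under $z_J(r,\cdot)$ depends on $r$ only through $r_1,\dots,r_{i-1}$.
3. For all $r$ and $e$, the sum $\sum_{\omega\in\Omega_J(r,e)}z_J(r,\omega)$ is the same for every $J$.

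Let $p_{r,e}(z)$ be the sum in the third equation for $J=(1,1)$. Define

$$m^{J}_{r,e}(z)=\sum_{\omega\in\Omega_J(r,e)}\sigma_J(\omega)\,z_J(r,\omega),\qquad \theta_v(z)=\mathbb E_r\,p_{r,h_r(v)}(z),$$

where $r$ is uniform. We think of $\theta_v(z)$ as the mass that $z$ places on $v$.

### 4.2. Theoretical Guarantees

**PROPOSITION 1 (Properties of the hash polytope).** *The following hold.*

1. *For $z\in\mathcal K$, we have $|m^J_{r,e}(z)|\le p_{r,e}(z)$ and $\sum_ep_{r,e}(z)\le1$.*
2. *The point $z^\circ$ with every coordinate equal to $q^{-2s-2}$ lies in $\mathcal K$.*
3. *For every $v$, there is a point $z[v]\in\mathcal K$ at which $p_{r,e}=\mathbf 1\{h_r(v)=e\}$ and $m^{(j,j')}_{r,e}=\mathbf 1\{h_r(v)=e\}\,v_jv_{j'}$.*
4. *For every $z\in\mathcal K$, every $v$ and every $(j,j')$,*
$$\Big|\mathbb E_r\,m^{(j,j')}_{r,h_r(v)}(z)-\theta_v(z)\,v_jv_{j'}\Big|\le\frac{4s}{q}. \tag{5}$$

The proof is in Section A.1. Inequality (5) holds because a false claim about a leaf rarely becomes a true claim about the root. The polytope does not depend on $v$, so enforcing it reveals nothing about the strings.

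## 5. The Lower Bound

Fix a number of rounds $k\ge1$ such that

$$16(k+1)sD^2\le q. \tag{6}$$

Fix a public string $v^0$, and let $v^1,\dots,v^{k+1}$ be secret strings.

### 5.1. Formulation

The parameter vector is $w=(w_0,z^1,\dots,z^{k+1})$, where $w_0$ is a scalar and each $z^t$ is a copy of the variables of Section 4. By (6), its dimension satisfies

$$d_0=1+(k+1)D^2q^{3s+2}\le q^{3s+3}/8.$$

Let $\mathcal L$ be the subspace on which every $z^t$ satisfies the three equations of Section 4.1, with the constant $1$ replaced by $w_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. We abbreviate $z^0=w_0\,z[v^0]$.

For $0\le t\le k$, *layer $t$* consists of the linear forms

$$g(w)=\sum_{j,j'}a_ja_{j'}\,m^{(j,j')}_{r,e}(z^t)-p_{r,e}(z^t)+p_{r',e'}(z^{t+1})+\frac{w_0}{q}, \tag{7}$$

indexed by $r,r'\in\mathbb F^s$, $e,e'\in\mathbb F$ and $a\in\{\pm1\}^D$. This is (2) with a small slack. Set

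$$\beta=2^{-D/2},\qquad \psi(\tau)=\frac{\cos(\pi\tau/4)-\beta}{1-\beta}.$$

Then $\psi\le1$ and $\psi(0)=1$. For uniform $a$, we also have $\mathbb E\,\psi(\langle a,v\rangle)=0$, because $\mathbb E\cos(\pi\langle a,v\rangle/4)=\cos(\pi/4)^D=\beta$. Hence

$$1-\mathbf 1\{e'\ne h_{r'}(v^{t+1})\}\,\psi(\langle a,v^t\rangle) \tag{8}$$

is a probability density with respect to the uniform law on the indices. We call the resulting law the *planted law* of layer $t$.

The data distribution $P$ first draws a form $g$:

- With probability $1/2$, it draws one of the $d_0$ coordinate forms uniformly.
- Otherwise, it draws a uniform layer and a form from that layer's planted law.

Identifying $g$ with its coefficient vector, it then sets

$$u=\frac{\Pi g}{2\sqrt{d_0}},\qquad (x,y)=(yu,y),$$

where $y$ is an independent uniform sign.

### 5.2. Theoretical Guarantees

We first check that the data are separable and that accuracy requires the last secret.

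**PROPOSITION 2 (Margin).** *For all secrets, $P$ is supported on $B^{d_0}\times\{\pm1\}$ and has margin $q^{-12s}$.*

**PROPOSITION 3 (Accurate halfspaces encode the last secret).** *If $\operatorname{err}(w)\le q^{-12s}$, then $\Pi w$ is a positive multiple of a point $(1,z^1,\dots,z^{k+1})$ with every $z^t\in\mathcal K$ and $\theta_{v^{k+1}}(z^{k+1})\ge1/2$.*

Both are proved in Section A.2. The coordinate forms put each block in $\mathcal K$. Inequality (5) then shows that only $O(sD^2/q)$ mass is lost at each link.

Next, we show that $k$ rounds cannot reach the last secret.

**PROPOSITION 4 (One secret per round).** *Let $v^1,\dots,v^{k+1}$ be independent and uniform. Run a $\Lambda$-limited protocol on $P$ with $n$ users and $k$ rounds. The joint law of its output and the secrets is within total variation distance $2nk\Lambda\beta$ of a law under which the output is independent of $v^{k+1}$ and $v^{k+1}$ is uniform.*

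The proof is in Section A.3. It applies whenever the example is obtained from the index of the form by a fixed randomized map.

Together, these propositions give the main result.

**PROPOSITION 5 (Round lower bound).** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma<1$, and assume the following.*

1. *The number $K$ satisfies $2\le K\le 2^{c\sqrt{\log_2(1/\gamma)}}$.*
2. *The dimension is $d\ge1/\gamma$.*
3. *The protocol is $\Lambda$-limited and has $n$ users, where $n\le\gamma^{-K}$ and $\Lambda\le\gamma^{-K}$.*
4. *The protocol uses at most $\gamma^{-c/\log_2K}$ rounds.*

*Then there is a distribution with margin $\gamma$ on which the output satisfies $\operatorname{err}(\hat w)\le\gamma$ with probability at most $1/10$.*

The proof is in Section A.4. To interpret the result, take $d=\lceil1/\gamma\rceil$. With polynomially many users, $K$ is constant and $\gamma^{-\Omega(1)}$ rounds are necessary. With quasipolynomially many users, $\gamma^{-\Omega(1/\log\log(1/\gamma))}$ rounds are still necessary. Condition 3 allows a privacy parameter as large as $\varepsilon=K\ln(1/\gamma)$.

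## 6. Extensions

### 6.1. Convex Losses

We now return to Problem (1).

**COROLLARY 1 (Convex linear models).** *Assume the conditions of Proposition 5, and let $\alpha=\gamma^2/2$. For each of the following problems, there is a distribution on which the protocol attains excess risk at most $\alpha$ with probability at most $1/10$.*

1. *The hinge loss $\max(0,1-y\langle w,x\rangle)$ over $\|w\|\le1/\alpha$.*
2. *The logistic loss $\log_2(1+e^{-y\langle w,x\rangle})$ over $\|w\|\le1/\alpha$.*
3. *The absolute loss $|\langle w,x\rangle-y|$ over $\|w\|\le1$, with $|y|\le1$.*

The proof is in Section A.5. The first two losses bound the classification error from above. The absolute loss differs from a multiple of a hinge loss by an affine term, which we cancel with one public example.

### 6.2. Optimization over a Polytope

The dependence on $K$ comes from enforcing $\mathcal K$ through examples. If the feasible set does that work, the exponent is uniform and the bound on users is exponential.

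**PROPOSITION 6 (Exponential lower bound).** *Let $\gamma=2^{-25\nu}$ for a sufficiently large integer $\nu$. There is a known polytope $W\subseteq B^d$, with $d\le1/\gamma$, such that the following holds. Suppose that a $\Lambda$-limited protocol minimizes $\mathbb E\max(0,\gamma-y\langle w,x\rangle)$ over $W$ to within $\gamma^2$, with probability at least $1/2$ on every distribution. Then it uses more than $\gamma^{-1/25}$ rounds, or $n\Lambda>2^{\gamma^{-1/25}}$.*

The proof is in Section A.6.

### 6.3. Statistical Queries

A statistical query algorithm submits functions with values in $[-1,1]$ and receives their expectations to within a given tolerance. Propositions 5 and 6 and Corollary 1 also hold for algorithms that make $n$ queries of tolerance $1/\Lambda$ in $k$ adaptive batches. The necessary change to the proof is given at the end of Section A.3.

### 6.4. An Upper Bound

Let $\ell(\cdot,y)$ be convex and $1$-Lipschitz on $\mathbb R$. For a standard normal variable $G$, define

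$$F_\rho(w)=\mathbb E\,\ell(\langle w,x\rangle+\rho G,y).$$

**PROPOSITION 7 (Round upper bound).** *Let $0<\alpha\le\rho\le1/2$ and $0<\varepsilon\le1$. There is an $\varepsilon$-locally private protocol that minimizes $F_\rho$ over $B^d$ to within $3\alpha$ with probability $9/10$. It uses $O(\rho^{-2/3}\log^2(1/\alpha))$ rounds and $d\,\varepsilon^{-2}\alpha^{-O(1)}$ users, each of whom sends one bit.*

The proof is in Section A.7. One round estimates the whole objective on a ball of radius $\rho$, and the method of Carmon et al. (2020) combines these estimates. We make no claim about running time.

Since $|F_\rho-F_0|\le\rho$, taking $\rho=\alpha$ solves (1) on the unit ball to within $O(\alpha)$ in $\tilde O(\alpha^{-2/3})$ rounds.

For data with margin $\gamma$, take $\ell(t,y)=\max(0,\gamma/2-yt)$, $\rho=\gamma/\ln(1/\gamma)$ and $\alpha=\gamma^3$. For small $\gamma$, a Gaussian tail bound gives $\min_{B^d}F_\rho\le\gamma^3$. Jensen's inequality gives $F_\rho\ge(\gamma/2)\operatorname{err}$. Thus the task in Proposition 5 can be solved in $\tilde O(\gamma^{-2/3})$ rounds.

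## 7. Conclusion

We showed that polynomially many users cannot fit a locally private linear model in a constant or polylogarithmic number of rounds, whatever queries the server chooses. For median regression on the unit ball, the required number of rounds lies between $\alpha^{-\Omega(1)}$ and $\tilde O(\alpha^{-2/3})$.

Our lower-bound exponent is small, and on the ball it decreases with the degree of the polynomial bounding the number of users. The true exponent remains open, as does the round complexity of classification with arbitrary output hypotheses.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Part 1 follows from the first and third equations, because the sets $\Omega_J(r,e)$ are disjoint for distinct $e$.

For Part 2, the first two equations are immediate. A uniform path claim gives a uniform claimed value at every height, by induction: in (4), the left term is uniform and independent of the right term. The two claimed roots are independent, so the sum in the third equation is $q^{-2}$ for every $J$.

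For Part 3, let $z[v]_J(r,\cdot)$ be the point mass on the two true path claims. True values at height $i-1$ depend only on $r_1,\dots,r_{i-1}$, which gives the second equation. Both claimed roots equal $h_r(v)$, and the sign is $v_jv_{j'}$. This gives the remaining assertions.

For Part 4, draw $r$ uniformly and then draw $\omega$ from $z_J(r,\cdot)$. By the second equation, $r_i$ is uniform conditionally on

$$(r_1,\dots,r_{i-1},\omega_0,\dots,\omega_i).$$

Fix one of the two paths. The conditioned variables determine the claimed and true values of both children of its node at height $i$. Let $\delta_{\rm L}$ and $\delta_{\rm R}$ be the differences between claimed and true values.

If the path's claimed value at height $i-1$ is false, then $(\delta_{\rm L},\delta_{\rm R})\ne(0,0)$. The claimed value at height $i$ is true only if $\delta_{\rm L}+r_i\delta_{\rm R}=0$, which holds for at most one $r_i$. Summing over heights and over the two paths gives

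$$\mathbb P\big(\omega\in\Omega_J(r,h_r(v)),\ \sigma_J(\omega)\ne v_jv_{j'}\big)\le 2s/q.$$

By the third equation, $\theta_v(z)=\mathbb P(\omega\in\Omega_J(r,h_r(v)))$. The left side of (5) is therefore at most twice the displayed probability. □

### A.2. Proofs of Propositions 2 and 3

By Proposition 1, every form (7) satisfies

$$g(w)\ge-(D^2+1)\quad\text{whenever } w_0=1 \text{ and all } z^t\in\mathcal K. \tag{9}$$

*Proof of Proposition 2.* Every coefficient of (7) has absolute value at most $2$, except for the coefficient of $w_0$ in layer $0$. In that layer, this coefficient has absolute value at most $D^2\le\sqrt{d_0}$, and the others are at most $1$. Hence $\|g\|\le2\sqrt{d_0}$ for every form, and $\|u\|\le1$.

Let $w^{\rm h}=(1,z[v^1],\dots,z[v^{k+1}])$. For a form in layer $t$,

$$g(w^{\rm h})=\mathbf 1\{e=h_r(v^t)\}\big(\langle a,v^t\rangle^2-1\big)+\mathbf 1\{e'=h_{r'}(v^{t+1})\}+\frac1q.$$

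This is at least $1/q$ unless $\langle a,v^t\rangle=0$ and $e'\ne h_{r'}(v^{t+1})$. On that event, the density (8) vanishes.

Now put

$$w^*=(1-q^{-2})\,w^{\rm h}+q^{-2}(1,z^\circ,\dots,z^\circ)\in\mathcal L.$$

Every coordinate of $w^*$ lies in $[q^{-2s-4},1]$. By (6) and (9), every layer form in the support satisfies

$$g(w^*)\ge\frac{1-q^{-2}}q-\frac{D^2+1}{q^2}\ge\frac1{2q}.$$

Thus $w^*/\sqrt{d_0}$ lies in the unit ball, and almost surely

$$\Big\langle \frac{w^*}{\sqrt{d_0}},u\Big\rangle=\frac{g(w^*)}{2d_0}\ge q^{-5s-7}\ge q^{-12s}.\qquad\square$$

*Proof of Proposition 3.* An example is classified correctly exactly when $g(\Pi w)>0$. Each coordinate form has probability $1/(2d_0)>q^{-12s}$, so every coordinate of $\Pi w$ is positive. Rescale $\Pi w$ so that $w_0=1$. Then each block $z^t$ lies in $\mathcal K$. The rest of the proof uses only $\operatorname{err}(w)\le q^{-5}$.

Write $\theta_t=\theta_{v^t}(z^t)$, so that $\theta_0=1$. Let $C_t$ be the event that the form is drawn from layer $t$ and satisfies

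$$e=h_r(v^t),\qquad e'=h_{r'}(v^{t+1}),\qquad\langle a,v^t\rangle=0.$$

On $C_t$, the density (8) equals one. Conditionally on $C_t$, the seeds $r$ and $r'$ are therefore uniform and independent of $a$. Since $D$ is even and the central binomial coefficient is the largest,

$$\mathbb P(C_t)\ge\frac1{2(k+1)}\cdot\frac1{q^2}\cdot\frac1{D+1}\ge q^{-3}.$$

It follows that $\mathbb P(g\le0\mid C_t)\le q^{-2}$. Together with (9) and $D^2+1\le q$, this gives

$$\mathbb E[g\mid C_t]\ge-1/q.$$

On the other hand, for every $a$ with $\langle a,v^t\rangle=0$, inequality (5) gives

$$\mathbb E_r\sum_{j,j'}a_ja_{j'}\,m^{(j,j')}_{r,h_r(v^t)}(z^t)\le\theta_t\langle a,v^t\rangle^2+\frac{4sD^2}q=\frac{4sD^2}q.$$

Averaging (7), we obtain

$$\mathbb E[g\mid C_t]\le\frac{4sD^2}q-\theta_t+\theta_{t+1}+\frac1q.$$

The two bounds imply $\theta_{t+1}\ge\theta_t-6sD^2/q$. Summing over $t$ and using (6) gives $\theta_{k+1}\ge1-6/16>1/2$. □

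### A.3. Proof of Proposition 4

For $1\le t\le k$, let $P_t$ be obtained from $P$ by replacing the planted laws of layers $t,\dots,k$ with uniform laws. The only secrets on which $P_t$ depends are $v^1,\dots,v^t$. Write $P(\phi)$ for the expectation of $\phi$ under $P$.

*A fixed test cannot distinguish $P$ from $P_t$.* We claim that every fixed bounded function $\phi$ satisfies

$$\mathbb E_{v^t,\dots,v^{k+1}}\big|P(\phi)-P_t(\phi)\big|\le2\beta\sup|\phi|. \tag{10}$$

Assume $\sup|\phi|\le1$. Consider a layer $t'\ge t$, and condition on every secret except $v=v^{t'}$. The planted and uniform expectations of $\phi$ in this layer differ by $-\mathbb E_a[A(a)\psi(\langle a,v\rangle)]$, where

$$A(a)=\mathbb E_{\rm unif}\big[\phi\cdot\mathbf 1\{e'\ne h_{r'}(v^{t'+1})\}\,\big|\,a\big].$$

The function $A$ is bounded by one and does not depend on $v$. Write $\chi_S(a)=\prod_{j\in S}a_j$ and $\hat A(S)=\mathbb E_a[A\chi_S]$. The identity

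$$\cos\frac{\pi\langle a,v\rangle}4=\operatorname{Re}\prod_{j=1}^D\frac{1+\mathrm i\,a_jv_j}{\sqrt2}$$

shows that

$$\psi(\langle a,v\rangle)=\sum_{S\ne\emptyset}c_S\,\chi_S(a)\chi_S(v),\qquad|c_S|\le\frac\beta{1-\beta}\le2\beta. \tag{11}$$

By Parseval's identity,

$$\mathbb E_v\big(\mathbb E_a[A\psi]\big)^2=\sum_{S\neq\emptyset}c_S^2\hat A(S)^2\le4\beta^2.$$

Taking square roots and averaging over the layers proves (10).

*Comparison of transcripts.* Fix the public coins. Conditionally on the secrets and the history, the examples remain independent, because the likelihood is a product over users. The messages in round $t$ are therefore independent, and user $i$ sends $\mu$ with probability

$$P(L_{i,t})/P(L_{i,t-1}).$$

Define an *ideal* transcript by using $P_t$ in place of $P$ in this formula in round $t$. Messages whose laws do not depend on the example keep their laws. For the other messages, (3) makes both denominators positive.

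By induction, the ideal history before round $t$ is independent of $v^t,\dots,v^{k+1}$. In particular, the ideal output is independent of $v^{k+1}$.

For nonzero nonnegative summable vectors $f$ and $f'$, the total variation distance between their normalizations is at most $\|f-f'\|_1/\|f'\|_1$. The real and ideal laws of user $i$'s next message are thus equal, or are at distance at most

$$\frac{\sum_\mu|P(L_{i,t})-P_t(L_{i,t})|}{\inf_\xi L_{i,t-1}(\xi)}.$$

Condition on the ideal history and on $v^1,\dots,v^{t-1}$. For each $\mu$, the function $L_{i,t}$ is then fixed, and the remaining secrets are uniform. By (10) and (3), the expected distance is at most $2\beta\Lambda$.

Couple the two transcripts optimally, user by user, for as long as they agree. The probability that they first disagree in round $t$ is at most the expectation, under the ideal law, of the sum of these distances. Summing over users and rounds gives $2nk\Lambda\beta$. □

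For statistical queries, the ideal oracle answers a query $\phi$ in round $t$ with $P_t(\phi)$. The real oracle gives the same answer whenever it is within tolerance, and otherwise answers $P(\phi)$. By (10) and Markov's inequality, the two runs differ with probability at most $2n\Lambda\beta$. The ideal output is again independent of $v^{k+1}$.

### A.4. Proof of Proposition 5

For fixed $z\in\mathcal K$ and uniform $v$, Proposition 1 gives

$$\mathbb E_v\,\theta_v(z)=\frac1q\,\mathbb E_r\sum_ep_{r,e}(z)\le\frac1q.$$

An output independent of $v^{k+1}$ therefore satisfies the conclusion of Proposition 3 with probability at most $2/q$. By Proposition 4, when the secrets are uniform,

$$\mathbb P\big(\operatorname{err}(\hat w)\le q^{-12s}\big)\le\frac2q+2nk\Lambda\,2^{-D/2}. \tag{12}$$

It remains to choose the parameters. Take $c=1/624$ and

$$T=\log_2(1/\gamma),\qquad s=\lceil12\log_2K\rceil,\qquad b=\Big\lfloor\frac T{12s}\Big\rfloor,\qquad k=\lfloor\sqrt q\rfloor.$$

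Then $12\le s\le13\log_2K$. Condition 1 gives $T\ge144s^2$, so $b\ge12s\ge144$ and $b\ge T/(24s)$. We check each requirement.

- **Inequality (6).** We have $16(k+1)sD^2\le32\sqrt q\,sb^24^s\le3b^32^{2b/3}\le q$.
- **Margin and dimension.** We have $q^{-12s}\ge\gamma$ and $d_0\le1/\gamma$. We pad the examples with zeros to reach dimension $d$.
- **Rounds.** We have $\sqrt q\ge2^{T/(48s)}\ge\gamma^{-c/\log_2K}$, so the protocol has at most $k$ rounds.
- **Length of the secrets.** We have $2^s\ge K2^{11s/12}\ge144Ks$, so $D=b2^s\ge6KT$ and $\beta\le\gamma^{3K}$.

Since $k\le1/\gamma$, the right side of (12) is at most $2/q+2\gamma^{K-1}<1/10$. Some choice of the secrets therefore has the required property. □

### A.5. Proof of Corollary 1

We use the distributions of Section A.4. In each case, it suffices to show that excess risk at most $\alpha$ implies $\operatorname{err}(\hat w)\le\gamma$.

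The hinge and logistic risks are both at least $\operatorname{err}$. By the margin condition, their minima are $0$ and at most $\log_2(1+e^{-2/\gamma})\le\gamma/2$, respectively. This proves the first two parts.

For the third, let $\bar u$ be the mean of $u$ when every layer has the uniform law. This vector is public. Give each user the regression example $(u,\gamma)$ or $(\bar u,1)$, each with probability $1/2$. Proposition 4, and hence (12), still applies.

Let $H(w)=\mathbb E\max(0,\gamma-\langle w,u\rangle)$. On the unit ball, the absolute risk equals

$$H(w)+\frac{1-\gamma}2+\frac12\langle w,\mathbb Eu-\bar u\rangle.$$

To bound the last term, take $\phi=\langle w,u\rangle$ in Section A.3, with $\|w\|\le1$. In every layer, including layer $0$, the corresponding function $A$ is bounded by one and has degree at most two in $a$. By (11) and the Cauchy–Schwarz inequality, $|\mathbb E_a[A\psi]|\le2\beta D$. Hence, for all secrets,

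$$\|\mathbb Eu-\bar u\|\le2\beta D\le\gamma^2/2.$$

Since $\min_{B^d}H=0$, excess risk at most $\alpha$ implies $H(\hat w)\le\gamma^2$. Finally, $\operatorname{err}(\hat w)\le H(\hat w)/\gamma\le\gamma$. □

### A.6. Proof of Proposition 6

Take $b=5\nu$, so that $\gamma=q^{-5}$. Let $k=M=q^{1/5}=\gamma^{-1/25}$ and $D=bM$. View $v\in\{\pm1\}^D$ as the coefficients of a polynomial over $\mathbb F$ of degree less than $M$. For $r\in\mathbb F$, let $h_r(v)$ be its value at $r$. This value is uniform when $v$ is uniform, and distinct strings collide for fewer than $M$ seeds.

Now treat $p_{r,e}$ and $m^J_{r,e}$ as the coordinates themselves. Define $z[v]$ by the formulas in Part 3 of Proposition 1, and let $\mathcal K$ be the convex hull of these points. Part 1 holds by convexity. By the collision bound, (5) holds with $M$ in place of $s$ at each $z[v']$, and hence throughout $\mathcal K$. For large $\nu$, (6) also holds with $M$ in place of $s$.

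The dimension is $d_0=1+(k+1)q^2(D^2+1)\le q^3/2$. Set

$$W=d_0^{-1/2}\big(\{1\}\times\mathcal K^{k+1}\big)\subseteq B^{d_0}.$$

Define $P$ as in Section 5.1, with $\Pi$ equal to the identity and every coordinate form replaced by the form $w_0$. As before, $\|g\|\le2\sqrt{d_0}$. The point $w^{\rm h}/\sqrt{d_0}\in W$ has margin at least $1/(2d_0q)\ge\gamma$, so the minimum risk is zero.

A point of $W$ with risk at most $\gamma^2$ has error at most $q^{-5}$. After multiplication by $\sqrt{d_0}$, its blocks lie in $\mathcal K$, so the proof of Proposition 3 gives $\theta_{k+1}\ge1/2$. Proposition 4 is unchanged. The probability of success is therefore at most

$$2/q+2nM\Lambda\,2^{-bM/2}.$$

For large $\nu$, this is below $1/2$ whenever $n\Lambda\le2^M$. □

### A.7. Proof of Proposition 7

We use the following result of Carmon et al. (2020). Let $f$ be strictly convex with a $\kappa$-Lipschitz gradient. Suppose the starting point is within distance $R$ of the minimizer and has optimality gap at most $\Delta_0$. Then an $\alpha$-minimizer can be found with

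$$O\big((R/\rho)^{2/3}\log(\Delta_0/\alpha)\log(\kappa R^2/\alpha)\big)$$

calls to a ball oracle. This oracle returns a point within distance $\delta$ of the minimizer of $f$ on a specified ball of radius $\rho$, where $1/\delta$ is polynomial in $\kappa$, $R$, $1/\rho$ and $1/\alpha$.

Apply this result, starting at zero, to

$$f(w)=F_\rho(w)+\alpha\|w\|^2+\alpha^{-1}\operatorname{dist}(w,B^d)^2.$$

This function is $2\alpha$-strongly convex, and we may take $\kappa=O(1/\alpha)$ and $R=\Delta_0=2$. Its minimum is at most $\min_{B^d}F_\rho+\alpha$. Since $F_\rho$ is $1$-Lipschitz, the projection $w'$ of any $w$ onto $B^d$ satisfies $F_\rho(w')\le f(w)+\alpha/4$. Projecting an $\alpha$-minimizer of $f$ therefore gives the stated accuracy.

We implement an oracle call with center $\bar w$ in one round. Let $\tau=\alpha\delta^2/5$. By strong convexity and the Lipschitz property, it suffices to estimate $F_\rho(\bar w+\Delta)-F_\rho(\bar w)$ to within $\tau$ for all $\Delta$ in a $\tau$-net of $\rho B^d$. The other terms of $f$ are known.

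We use a polynomial feature expansion, as in Shalev-Shwartz et al. (2011). For an example $(x,y)$, put $t=\langle\bar w,x\rangle$. For $j\ge1$, let

$$b_j=\frac1{j!}\,\mathbb E_G\big[(\ell(t+\rho G,y)-\ell(t,y))\,\mathrm{He}_j(G)\big],$$

where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. By the Cauchy–Schwarz inequality, $|b_j|\le\rho/\sqrt{j!}$. The identity $e^{\sigma G-\sigma^2/2}=\sum_{j\ge0}\sigma^j\mathrm{He}_j(G)/j!$, with $\sigma=\langle\Delta,x\rangle/\rho$, gives

$$F_\rho(\bar w+\Delta)-F_\rho(\bar w)=\mathbb E\langle\Phi,\Psi_\Delta\rangle,$$

where

$$\Phi=(2^jb_j\,x^{\otimes j})_{j\ge1},\qquad\Psi_\Delta=\big(2^{-j}(\Delta/\rho)^{\otimes j}\big)_{j\ge1}.$$

These vectors satisfy $\|\Phi\|\le\rho e^2\le4$ and $\|\Psi_\Delta\|\le1$. Replace $\Phi$ by its projection onto the finite-dimensional span of the vectors $\Psi_\Delta$ in the net.

We estimate the mean of $\Phi$ by a one-bit form of the mechanism of Duchi et al. (2013). Each fresh user is assigned an independent public standard Gaussian vector $Z$ in this span. She sends a sign $Y$ with conditional mean

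$$\tanh(\varepsilon/2)\,\frac{\|\Phi\|}4\,\operatorname{sign}\langle Z,\Phi\rangle.$$

This message is $\varepsilon$-locally private. The statistic

$$4\sqrt{\pi/2}\,\coth(\varepsilon/2)\,Y\langle Z,\Psi_\Delta\rangle$$

has expectation $\mathbb E\langle\Phi,\Psi_\Delta\rangle$ and sub-Gaussian norm $O(1/\varepsilon)$.

The net has at most $(3/\tau)^d$ points. By a union bound over the net and the rounds, $O(d\log(1/\tau)/(\varepsilon\tau)^2)$ users per round suffice. Since $\tau=\alpha^{O(1)}$, the result follows. □
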